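# Sharp Read-Length Thresholds for Minimum Error Correction and Its Tensor Relaxation in a Random Model of High Ploidy

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The minimum error correction (MEC) score is the standard objective for haplotype assembly. The AltHap algorithm replaces it by a least-squares tensor relaxation. We ask whether the minimizers of these objectives are correct when coverage is no obstacle, and whether relaxing changes the answer.

**Results:** We consider $k$ independent random haplotypes on $m\ge k$ sites with a common allele distribution. Reads sample $L$ sites on average, uniformly at random, with symmetric errors of rate $0<p<3/4$. Suppose that $L\to\infty$, that $(\log k)/L\to\rho$, and that the coverage per haplotype diverges. Each objective then has a threshold. Below it, minimizers recover almost all haplotype entries and read origins. Above it, they misassign almost every read. For MEC the threshold is the mutual information $I$ between an allele and its reading. The relaxation has the same threshold if and only if $p\le1/4$. For $\rho>I$ and coverage at least a suitable power of $k$, we determine the limiting nucleotide composition of the optimal haplotypes, assuming $p\le1/4$ for the relaxation. It differs from the true composition unless the latter is uniform on all four nucleotides.

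**Conclusion:** In this model, MEC needs $(\log k)/I$ SNPs per read, and coverage cannot substitute for them. To first order, the relaxation needs no more exactly when $p\le1/4$.

**Keywords:** Haplotype assembly, Minimum error correction, Tensor decomposition, Rate–distortion theory

## Background

Haplotype assembly reconstructs the chromosomes of an individual from reads of unknown origin. The MEC formulation seeks the $k$ sequences that explain the reads with the fewest corrections [1], and it is computationally hard [2]. Hashemi, Zhu and Vikalo [3] encode nucleotides as unit vectors and write MEC as a tensor decomposition. They relax the haplotype entries to $[0,1]$ and minimize the result with an alternating algorithm, AltHap.

Two features of that work suggest a statistical question. First, its guarantee requires the number of SNPs per read to be at least of order $(k^{14}C_{\rm seq})^{1/3}$, where $C_{\rm seq}$ is the coverage. Deeper sequencing thus appears to demand longer reads. Second, its experiments show that a lower MEC score can accompany a worse correct phasing rate (CPR), for which the authors suggest over-fitting as a cause. Over-fitting would disappear with enough data. How long must reads be for the optimum to be right at high coverage, and is the length the same before and after relaxation?

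For diploids, coverage requirements are studied in [4, 5] and alternating minimization in [6]. Majidian et al. [7] show that MEC can prefer wrong haplotypes when reads are error-prone. That hard assignment biases mixture estimates has been known since [8]. Serov et al. [9] bound this bias for Gaussian mixtures at low and high signal-to-noise ratio. For $k$-means with missing entries, Guan [10] proves convergence to the complete-data centers if these are separated in every coordinate, which haplotypes are not. Even [11] finds the statistical limits of Gaussian clustering with missing entries up to constant or logarithmic factors, using a modified $k$-means criterion.

The closest work in spirit is by Romanov, Bendory and Ordentlich [12]. They treat the centers of a random Gaussian mixture as a channel code, a viewpoint we borrow. They show that the sample complexity of learning the centers changes at channel capacity, using a purpose-built estimator. None of these results locates the point at which the minimizer of MEC or of its relaxation stops being correct.

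In this paper we locate that point for both objectives, including the constant, for random haplotypes and uniformly sampled reads as $L\to\infty$. The idea is that the true haplotypes compete with sequences that merely compress the reads well. We also determine the composition of the sequences that win when reads are too short. Our tools are rate–distortion duality [13], random covering [14, 15], and the phase diagram of the mean-field Potts model [16]. Phase transitions in rate–distortion problems were studied by Rose [17], and the power-law tilting in Theorem 3 is familiar from Campbell's source coding theorem [18].

## Methods

### Problem formulation

Logarithms are natural, $H$ is entropy, and TV is total variation distance. Nucleotides $x\in\{1,2,3,4\}$ are encoded by unit vectors $e_x$, and $u=(\frac14,\frac14,\frac14,\frac14)$. Let $W_d(x|y)$ equal $1-d$ if $x=y$ and $d/3$ otherwise. Write $H_4(d)$ for the entropy of $W_d(\cdot|y)$, and $\theta_d=1-4d/3$.

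Fix an error rate $p\in(0,3/4)$ and a distribution $f$ on nucleotides that is not a point mass. The haplotypes $h_1,\dots,h_k$ have length $m$ and independent entries with law $f$. Relabeling nucleotides separately at each site changes nothing, so $f=(\frac12,\frac12,0,0)$ models balanced biallelic SNPs.

The $n$ reads are generated independently, with the sampling and noise of [3]. Read $i$ has a uniform origin $z_i\in[k]$. Its support $S_i$ contains each site independently with probability $L/m$. It reports independent letters $x_{ij}\sim W_p(\cdot|h_{z_ij})$ for $j\in S_i$. Thus $L$ is the $C_{\rm snp}$ of [3], and $C_{\rm seq}=nL/m$. Put
$$P=fW_p,\qquad I=H(P)-H_4(p),\qquad \theta=\theta_p .$$
Throughout, we assume
$$L\to\infty,\qquad \max(k,L)\le m,\qquad \frac{\log k}{L}\to\rho\in[0,\infty),\qquad \frac{C_{\rm seq}}k\to\infty. \tag{1}$$
Fixed ploidy is the case $\rho=0$. "With high probability" (w.h.p.) means with probability tending to one.

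Let $\mathcal V=\{e_1,\dots,e_4\}$ for MEC and $\mathcal V=[0,1]^4$ for the relaxation. A *candidate* is an element of $\mathcal V^m$. A solution $(\mathbf U,\mathbf V)$ consists of candidates $v_1,\dots,v_k$ and an assignment $b_i\in[k]$ for each read. Problems (7) and (8) of [3] both minimize
$$F(\mathbf U,\mathbf V)=\sum_{i=1}^n c_i(v_{b_i}),\qquad c_i(v)=\sum_{j\in S_i}\ell(x_{ij},v(j)),\qquad \ell(x,a)=\tfrac12\|e_x-a\|^2 .$$

A candidate $v$ is decoded to a sequence $\hat v$ by taking a largest coordinate at each site. Its *composition* $g(v)$ is the vector of letter frequencies of $\hat v$. With dist denoting normalized Hamming distance, define
$$\mathrm{CPR}=1-\min_\pi\frac1k\sum_a \operatorname{dist}(\hat v_{\pi(a)},h_a),\qquad \mathrm{Err}=\frac1n\sum_i\operatorname{dist}(\hat v_{b_i},h_{z_i}),$$
where $\pi$ ranges over permutations. Err is the fraction of wrong fibers in the reconstructed tensor.

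At error rate $d$, the best representative of allele $y$ and its expected loss are
$$\mu_d(y)=e_y,\quad D(d)=d\quad\text{(MEC)};\qquad \mu_d(y)=W_d(\cdot|y),\quad D(d)=d-\tfrac23d^2\quad\text{(relaxation)}.$$
We call $D_0=D(p)$ the *noise floor*.

### Threshold analysis of MEC and its relaxation

Define the rate–distortion function and the threshold by
$$\mathsf R(D)=\inf\{I(X;Y): X\sim P,\ \mathbb E\,\ell(X,Y)\le D\},\qquad \rho^*=\mathsf R(D_0),$$
where $Y$ takes finitely many values in $\mathcal V$ and $I(X;Y)$ is mutual information. Additional file 1, below, contains all proofs.

**Theorem 1.** *Assume (1). For either objective, the following hold w.h.p.*

*(a) If $\rho<\rho^*$, every solution with $F\le(D_0+o(1))nL$, and in particular every minimizer, has $\mathrm{Err}=o(1)$ and $\mathrm{CPR}=1-o(1)$.*

*(b) If $\rho>\rho^*$, every minimizer has $\operatorname{dist}(\hat v_{b_i},h_{z_i})>(1-\|f\|^2)/3$ for all but $o(n)$ reads.*

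The difficulty in (a) is that candidates may depend on the haplotypes and on the reads. However, one candidate can correlate with only boundedly many haplotypes. For reads from all the others, a dual certificate for $\mathsf R(D_0)$ limits how often it can beat the noise floor.

**Theorem 2.** *For MEC, $\rho^*=I$. For the relaxation, $\rho^*=I$ if $p\le1/4$, and $0<\rho^*<I$ if $p>1/4$. If $p>1/4$ and $f=u$, the relaxation has $\rho^*=\frac98\theta^2\log3$.*

**Remark 1.** No method can assign the reads when $\rho>I$, even given the haplotypes. Indeed, $L^{-1}\sum_{j\in S_i}\log\big(W_p(x_{ij}|h_{z_ij})/P_{x_{ij}}\big)\to I$ in probability. By change of measure, any guess of $z_i$ is right with probability at most $o(1)+e^{(I+\varepsilon)L}/k$. Hence MEC attains the best possible threshold for Err.

**Remark 2.** The read length in Theorem 1 does not grow with coverage. Part (a) also certifies any output of AltHap whose objective reaches the noise floor. It does not assert that AltHap finds one.

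### Bias analysis beyond the threshold

Misassigning reads need not spoil the haplotypes, so CPR requires a separate argument. For $\rho>I$, define parameters $d,s$ and a distribution $Q$ as follows.

*Case 1: $I<\rho<H(P)$.* Let $s=0$, let $d\in(0,p)$ solve $H(P)-H_4(d)=\rho$, and put
$$Q_x=(P_x-d/3)/\theta_d .$$

*Case 2: $\rho\ge H(P)$.* Let $d=0$, and let $s\ge0$ solve $\Gamma^{1+s}H(Q)=\rho$, where
$$\Gamma=\sum_xP_x^{1/(1+s)},\qquad Q_x=P_x^{1/(1+s)}/\Gamma .$$
The solution is unique. Indeed, $H(Q)$ is nondecreasing in $s$, and $\log\Gamma^{1+s}$ is $s$ times the Rényi entropy of $P$ of order $1/(1+s)$.

**Theorem 3.** *Assume (1), $\rho>I$ and $C_{\rm seq}\ge k^{2s+4}$. For the relaxation, assume also $d<1/4$, which is automatic if $p\le1/4$. Then w.h.p., in every minimizer, all but $o(k)$ candidates have composition $Q+o(1)$. Consequently,*
$$\mathrm{CPR}\le1-\mathrm{TV}(f,Q)+o(1),$$
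*and $\mathrm{TV}(f,Q)>0$ unless $f=u$.*

The proof is an exchange argument. Candidates of any other composition serve exponentially few of the reads that matter, so their places can be put to better use.

**Remark 3.** Theorem 3 has no upper limit on coverage, so it describes bias rather than over-fitting. The data do determine the haplotypes: $W_p$ is invertible, and reads covering every site have positive probability. For fixed $k,m,L$, maximum likelihood is therefore consistent as $n\to\infty$.

## Results and discussion

### The biallelic case

With biallelic sites, $Q$ puts positive mass on two nucleotides that no haplotype carries. For MEC, and for the relaxation with $p\le1/4$, the phasing rate of the optimum therefore has a sharp transition at $L=(\log k)/I$ under the coverage assumption of Theorem 3. As $\rho$ grows, $Q$ tends to $u$, and the share of such nucleotides in the optimum tends to one half. Table 1 evaluates the formulas.

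**Table 1** Limiting CPR of the optimum for $f=(\frac12,\frac12,0,0)$, for either objective

| Regime | $L/\log k$ at $p=0.01$ | CPR (%) | $L/\log k$ at $p=0.1$ | CPR (%) |
|---|---|---|---|---|
| $\rho<I$ | above 1.50 | 100 | above 1.99 | 100 |
| $\rho=H(P)$ | 1.36 | ≤ 99.4 | 1.07 | ≤ 93.4 |
| $s=1$ | 0.45 | ≤ 92.5 | 0.28 | ≤ 79.0 |
| $s=2$ | 0.13 | ≤ 84.2 | 0.07 | ≤ 70.7 |

### The polyallelic case

The critical error rate $1/4$ is the same for every $f$. Above it, the relaxation profits from placing entries near the uninformative point $u$, which MEC cannot do. For $f=u$, the read length needed to assign the reads grows by the factor $I/\rho^*$. This factor tends to $4/(3\log3)\approx1.21$ as $p\to3/4$.

### Scope of the results

The negative results require $k\to\infty$, so they do not explain the diploid experiments in [3]. The model excludes contiguous reads, related haplotypes and genotype constraints. We do not determine the exact CPR beyond the threshold. For $f=u$, or for the relaxation with $\rho>\rho^*$ outside the range of Theorem 3, we do not know whether the CPR drops.

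## Conclusion

For independent random haplotypes and uniformly sampled reads, in the limit (1), minimizing MEC recovers the haplotype tensor up to the Shannon limit on read length. The relaxation behind AltHap reaches the same limit exactly when the error rate is at most $1/4$. With shorter reads and high coverage, the MEC optimum takes on an explicit composition, which is wrong for every nonuniform allele distribution. It would be interesting to know whether a polynomial-time algorithm attains the threshold, and what replaces it for contiguous reads.

## Additional file 1: Proofs

### A. Estimates for a single read

The haplotypes have two properties w.h.p.

**(H1)** Uniformly over haplotypes, letter frequencies are $f+o(1)$ and pairwise distances are $1-\|f\|^2+o(1)$.

**(H2)** For an absolute constant $C$ and all functions $\psi_1,\dots,\psi_m$ from nucleotides to $[0,M]$,
$$\sum_a\Big(\sum_j\big[\psi_j(h_{aj})-\langle f,\psi_j\rangle\big]\Big)^2\le CM^2m^2 .$$

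The first follows from Hoeffding's inequality and $k\le m$. The second holds because each of the four centered $k\times m$ indicator matrices has operator norm $O(\sqrt m)$ [19, Theorem 4.4.5].

We fix such haplotypes from now on. Estimates hold for large $L$, uniformly over candidates. The symbol $\gamma$ denotes a positive constant that may decrease from line to line.

For a generic read, let $S$ be its support, $c(v)$ its cost, and $N\in\mathbb Z^4$ its letter counts. Write $\Pr_a$ for its law given origin $a$. The read is *$\delta$-close to $w$* if $\|N/L-w\|_\infty\le\delta$.

Let $\mathcal V_y$ be the set of points of $\mathcal V$ whose $y$th coordinate is maximal. We use three elementary facts: $0\le\ell\le2$; $\ell(x,\cdot)$ is 4-Lipschitz in the sup norm; and $\ell(x,\cdot)\ge1/4$ on $\mathcal V_y$ for $y\ne x$.

**Lemma 1.** *The mean $D_a(v)=\mathbb E_a c(v)/L$ satisfies*
$$D_a(v)\ge D_0+\tfrac14\theta^2\operatorname{dist}(\hat v,h_a).$$
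*For each $\varepsilon>0$, under $\Pr_a$, the event $c(v)<(D_a(v)-\varepsilon)L$ has probability at most $e^{-\gamma L}$. So does the event that the read is not $\varepsilon$-close to $P$.*

*Proof.* At a site with allele $y$, the expected loss exceeds $D_0$ by $\theta\mathbf 1[v(j)\ne e_y]$ for MEC, and by $\frac12\|v(j)-\mu_p(y)\|^2$ for the relaxation. The $y$th coordinate of $W_p(\cdot|y)$ exceeds the others by $\theta$. Hence a wrong decoding costs at least $\theta^2/4$ in both cases. The tail bounds follow from Bernstein's inequality and (H1), since the sums have bounded independent terms and variance $O(L)$. ∎

A *test function* has the form $\varphi(x,a)=\exp(\alpha_x-\beta\ell(x,a))$ with $\beta\ge0$. For a candidate $v$, put
$$Z_a=\frac1m\sum_{j,x}W_p(x|h_{aj})\varphi(x,v(j)),\qquad Z=\frac1m\sum_{j,x}P_x\varphi(x,v(j)).$$

**Lemma 2.** *Suppose $|\alpha_x|,\beta\le B$. For all $w,\delta,D$,*
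$$\Pr\nolimits_a\big(\delta\text{-close to }w,\ c(v)\le DL\big)\le\exp\big\{-L\big[\langle w,\alpha\rangle-\beta D-4B\delta+1-Z_a\big]\big\}.$$
*For each $\varepsilon>0$, we have $Z_a\le Z+\varepsilon$ for all but at most $J=Ce^{2B}/\varepsilon^2$ haplotypes.*

We say that the exceptional haplotypes are *linked* to $v$, with tolerance $\varepsilon$.

*Proof.* On the stated event,
$$\prod_{j\in S}\varphi(x_j,v(j))\ge e^{L(\langle w,\alpha\rangle-\beta D-4B\delta)}.$$
Put $\psi_j(y)=\sum_xW_p(x|y)\varphi(x,v(j))$. The product has mean
$$\prod_j\Big(1+\frac Lm\big(\psi_j(h_{aj})-1\big)\Big)\le e^{L(Z_a-1)}.$$
Markov's inequality gives the first claim, and (H2) gives the second. ∎

**Lemma 3.** *Suppose $\mathsf R(D)<\rho$ and $\delta,\eta>0$. There are $\lceil\eta k\rceil$ candidates such that, with probability at least $1-e^{-\gamma L}$, a read costs at most $(D+\delta)L$ against one of them.*

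*Proof.* Choose $Y$ with $I(X;Y)<\rho$ and $\mathbb E\ell(X,Y)\le D$. Draw all candidate entries independently from the law of $Y$. Fix a read sufficiently close to $P$. By the joint typicality estimate [14, Lemma 10.6.2], each candidate costs at most $(D+\delta)L$ with probability at least $e^{-(\rho-2\gamma)L}$. All of them fail with probability at most $\exp(-e^{\gamma L})$. Apply Lemma 1 and average over the candidates. ∎

### B. Proof of Theorem 2

Call $\varphi$ *admissible* if $\sum_xP_x\varphi(x,a)\le1$ for all $a\in\mathcal V$. Rate–distortion duality [13] states that, for $D>0$,
$$\mathsf R(D)=\max\{\langle P,\alpha\rangle-\beta D:\ \varphi\text{ admissible}\}. \tag{2}$$

We recall why. The inequality "$\ge$" is the variational bound for relative entropy. For the converse, the supremum of $H(X|Y)$ is concave in the source law and the allowed distortion. Take a supporting affine function $\langle\cdot,\lambda\rangle+\beta D$ at the interior point $(P,D)$. Testing it on constant $Y=a$, with an arbitrary source law, gives $\sum_xe^{-\lambda_x-\beta\ell(x,a)}\le1$. Now set $\alpha_x=-\lambda_x-\log P_x$.

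Let $\Lambda(t)=\log\frac{1+3t}{1-t}$. Put $\beta_d=\Lambda(\theta_d)$ for MEC and $\beta_d=\Lambda(\theta_d)/\theta_d$ for the relaxation. Let $K_d(x,a)$ be the constant multiple of $e^{-\beta_d\ell(x,a)}$ satisfying $K_d(x,\mu_d(y))=W_d(x|y)$. The test function $\varphi_d=K_d/P_x$ then satisfies
$$\langle P,\alpha\rangle-\beta_dD(d)=H(P)-H_4(d). \tag{3}$$

**Lemma 4.** *For MEC, and for the relaxation with $d<1/4$, we have $\sum_xK_d(x,a)\le1$ on $\mathcal V$, with equality exactly at the four points $\mu_d(y)$. For the relaxation with $d=1/4$, the inequality still holds, and $u$ also gives equality.*

*Proof.* For MEC this is immediate. For the relaxation we use the four-state case of Ellis and Wang [16, Theorem 2.1], which describes the global maximizers of
$$a\mapsto\sum_xe^{-\beta\|e_x-a\|^2/2},\qquad a\in\mathbb R^4.$$
For $\beta>3\log3$, they are exactly the four points $te_y+(1-t)u$, where $t$ is the largest solution of $\beta t=\Lambda(t)$. For $\beta=3\log3$, they are those points with $t=2/3$, together with $u$.

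We have $\Lambda''<0$ on $(0,1/3)$ and $\Lambda''>0$ on $(1/3,1)$. Also $t\Lambda'(t)-\Lambda(t)=8/3-\log9>0$ at $t=2/3$. Hence $\Lambda(t)/t$ increases on $[2/3,1)$, starting from $3\log3$. For $d\le1/4$, the largest solution at $\beta_d$ is therefore $\theta_d$. ∎

Taking $Y=\mu_p(y)$ with $y\sim f$ and $X\sim W_p(\cdot|y)$ shows that $\rho^*\le I$. For MEC, and for the relaxation with $p\le1/4$, equality follows from (2), (3) and Lemma 4.

For positivity, the single-site bound in Lemma 1 shows that every constant $Y$ has loss at least $D_0+\frac14\theta^2(1-\max_yf_y)$. By Pinsker's inequality, reaching $D_0$ requires mutual information bounded away from zero.

Now consider the relaxation with $p>1/4$, so that $0<\theta<2/3$. For a distribution $\nu$, put
$$\Phi(\nu)=H(\nu)-\tfrac12\beta_p(1-\|\nu\|^2).$$
Each $\mu_p(y)$ is a stationary point of $\Phi$ on the simplex. Moreover,
$$G(\theta):=\Phi(u)-\Phi(\mu_p(y))=\log4-H_4(p)-\tfrac38\theta\Lambda(\theta).$$
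Differentiation gives $G(0)=G'(0)=0$ and $G''=-\frac38\theta\Lambda''$, while $G(2/3)=0$. Thus $G$ is strictly convex on $(0,1/3)$ and strictly concave on $(1/3,2/3)$. It follows that $G>0$ on $(0,2/3)$.

For small $\varepsilon\ge0$ and small $\sigma$, let $Y=u$ with probability $\varepsilon$. With probability $(1-\varepsilon)f_y$, let
$$Y=\mu_p(y)+\frac{\varepsilon}{1-\varepsilon}(P-u)+\sigma(\mu_p(y)-P).$$
Draw $X$ from the distribution $Y$. Then $X\sim P$, the distortion is $D=\frac12\mathbb E(1-\|Y\|^2)$, and
$$I(X;Y)+\beta_pD=H(P)-\mathbb E\,\Phi(Y).$$
At $\varepsilon=\sigma=0$, the right side has derivative $-G(\theta)$ in $\varepsilon$ and derivative zero in $\sigma$. Also $\partial_\sigma D=-\sum_yf_y\|\mu_p(y)-P\|^2\ne0$. The implicit function theorem gives $\sigma(\varepsilon)$ keeping $D=D_0$. Along this curve, $I(X;Y)=I-\varepsilon G(\theta)+o(\varepsilon)$. Hence $\rho^*<I$.

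Finally, let $f=u$, and note that $D(d)=\frac38(1-\theta_d^2)$. Use the channel with $d=1/4$ with probability $9\theta^2/4$, and $Y=u$ otherwise. This has distortion $D_0$ and information $\frac98\theta^2\log3$. Conversely, Lemma 4 gives $K_{1/4}(x,u)=1/4$. So $\varphi_{1/4}$ has $\alpha_x=\frac38\beta_{1/4}$, and (2) gives the matching bound $3\log3\,(\frac38-D_0)$. ∎

### C. Proof of Theorem 1

Put
$$t=\frac nk\max\big\{(k/C_{\rm seq})^{1/2},\,1/L\big\}.$$
Then $kt=o(n)$ and $tL/m\to\infty$. Consider any family of $e^{O(m)}$ single-read events, each of probability at most $e^{-\gamma L}/k$. W.h.p. none of them occurs for more than $t$ reads, since the union bound and the binomial tail give
$$e^{O(m)}\big(eLe^{-\gamma L}\big)^t\to0. \tag{4}$$

For fixed $\sigma>0$, the candidates have a $\sigma$-net in the sup norm of size $e^{O(m)}$. Rounding to the net changes $D_a(v)$ by at most $4\sigma$, and changes $c_i(v)$ by at most $8\sigma L$ when $|S_i|\le2L$. Lemma 1 and (4) therefore give the following w.h.p., for each fixed $\varepsilon>0$.

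**(F1)** For every $a$ and $v$, at most $t$ reads have $z_i=a$, $|S_i|\le2L$ and $c_i(v)<(D_a(v)-\varepsilon)L$.

**Part (a).** Take an admissible $\varphi$ attaining (2) at $D_0$, so that $Z\le1$. Apply Lemma 2 with $w=P$ and $D=D_0+2\delta$. Since $\rho<\rho^*$, we can choose $\delta\le1/4$ and the tolerance so that the exponent is at least $\rho+2\gamma$ for unlinked haplotypes.

Use a $\delta/8$-net, and give each candidate the links of a nearest net point. By (4), the following holds w.h.p.

**(F2)** Every candidate $v$ has at most $J$ linked haplotypes. Among reads of unlinked origin that are $\delta$-close to $P$, at most $t$ have $c_i(v)\le(D_0+\delta)L$.

Take any solution, and discard three groups of reads:

- the $o(n)$ reads that are not $\delta$-close to $P$;
- the at most $kt$ exceptions in (F2) for its $k$ candidates;
- the at most $Jkt$ exceptions in (F1) for linked pairs.

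Put $\Delta_i=D_{z_i}(v_{b_i})-D_0\in[0,2]$. Each remaining read costs at least $(D_0+\min(\delta,\Delta_i)-\varepsilon)L$. As $\varepsilon$ is arbitrary, Lemma 1 gives, uniformly over solutions,
$$\frac{F}{nL}\ge D_0+\frac{\delta}{2n}\sum_i\Delta_i-o(1)\ge D_0+\frac{\delta\theta^2}{8}\,\mathrm{Err}-o(1).$$
The true assignment, with candidates $\mu_p(h_a)$, has $F=(D_0+o(1))nL$ by Chebyshev's inequality. This proves the claims about Err.

Let $n_a$ be the number of reads from $h_a$. Since $n/k\to\infty$, w.h.p. $\sum_a|n_a-n/k|=o(n)$. Thus $\mathrm{Err}=o(1)$ implies that all but $o(k)$ haplotypes are within $o(1)$ of a decoded candidate. These candidates are distinct by (H1), so $\mathrm{CPR}=1-o(1)$.

**Part (b).** The function $\mathsf R$ is convex, hence continuous at $D_0$. Lemma 3 therefore gives $D_1<D_0$ with the following property. For every $\eta>0$, some set of $r=\lceil\eta k\rceil$ candidates serves w.h.p. a set $\mathcal G$ of $n-o(n)$ reads at cost at most $D_1L$ each. The other reads have total length $o(nL)$.

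In a minimizer, write $c_i=c_i(v_{b_i})$. Replace its $r$ least used candidates by this set, and reassign the reads optimally. The removed candidates carried at most $rn/k$ reads. Optimality gives
$$0\le\frac{rn}kD_1L+o(nL)-\sum_{i\in\mathcal G}(c_i-D_1L)_+ .$$
Put $\varepsilon=(D_0-D_1)/2$. Since $\eta$ is arbitrary, all but $o(n)$ reads have $c_i<(D_0-\varepsilon)L$.

By (H1), each decoded candidate is within $(1-\|f\|^2)/3$ of at most one haplotype. Apply (F1) to these at most $k$ pairs. Only $o(n)$ reads can both cost this little and be assigned to a candidate this close to their origin. ∎

### D. Proof of Theorem 3

Here $L=\Theta(\log k)=o(m)$. For $w'\in\mathbb R_+^4$, write $|w'|=\sum_xw'_x$ and define
$$E(w')=\sum_x\Big(w'_x\log\frac{w'_x}{P_x}-w'_x+P_x\Big),\qquad \mathcal H(w')=|w'|\,H(w'/|w'|).$$
By (H1), $L^{-1}\log\mathbb E\,e^{\langle\lambda,N\rangle}\to\sum_xP_x(e^{\lambda_x}-1)$. The Gärtner–Ellis theorem [20, Theorem 2.3.6] shows that $N/L$ satisfies a large deviation principle with speed $L$ and rate $E$.

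Set
$$w_x=P_xQ_x^{-s},\qquad E_*=E(w),\qquad D_*=D(d).$$
In Case 1, $w=P$, $E_*=0$ and $0<D_*<D_0$.

In Case 2, $D_*=0$, $w=\Gamma^{1+s}Q$ and $\mathcal H(w)=\rho$. The point $w$ is stationary for the strictly convex function $E-s\mathcal H$, so it is its unique minimizer. Also
$$E_*=s\rho-|w|+1\le s\rho .$$

**Lemma 5.** *(i) For each $\varepsilon>0$, there are $\delta,\gamma>0$ such that every candidate with $\mathrm{TV}(g(v),Q)\ge\varepsilon$ satisfies*
$$\Pr\big(\delta\text{-close to }w,\ c(v)\le(D_*+\delta)L\big)\le e^{-(E_*+\gamma)L}/k .$$
*(ii) Uniformly over sets of at most $k$ candidates,*
$$\mathbb E\big[\min_bc(v_b)\,\mathbf 1\{|S|\le3|w|L\}\big]\ge e^{-(E_*+o(1))L}.$$

*Proof in Case 1.* Write $g=g(v)$. Since $QW_d=P$, we have $P-gW_d=\theta_d(Q-g)$. Let $\zeta$ be this vector, shifted by a constant so that $\langle P,\zeta\rangle=0$. Use the test function $\varphi_d\,e^{\xi\zeta_x}$ with $\xi>0$ small. By (3), it has $\langle P,\alpha\rangle-\beta_dD_*=\rho$.

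By Lemma 4, $\mu_d(y)$ is the unique maximizer of $\sum_xK_d(x,\cdot)$ on the compact set $\mathcal V_y$. The maximizers after tilting thus converge to it as $\xi\to0$. Uniformly in $g$,
$$\max_{a\in\mathcal V_y}\sum_xK_d(x,a)e^{\xi\zeta_x}\le1+\xi\langle W_d(\cdot|y),\zeta\rangle+o(\xi).$$
Averaging with weights $g_y$ gives
$$Z\le1-\xi\theta_d^2\|Q-g\|^2+o(\xi).$$

Fix $\xi$ small, and then take $\delta$ and the tolerance small. Lemma 2 bounds the probability in (i) by $e^{-(\rho+2\gamma)L}$ for unlinked origins. Linked origins contribute at most $(J/k)e^{-\gamma L}$ by Lemma 1, since $D_*+\delta<D_0$. This proves (i).

For (ii), use $\varphi_d$ itself with $D=D_*/2$. Then $Z\le1$ and $\langle P,\alpha\rangle-\beta_dD>\rho$. The same two bounds, summed over $k$ candidates, show that with probability $1-o(1)$ a read is close to $P$ and costs more than $D_*L/2$ against all of them.

*Proof in Case 2.* Fix $\xi\in[0,1]$, and let $w'=(1+\xi)w$. Use
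$$\varphi(x,a)=\frac{w'_x}{P_x(g_x+\sigma)}\,e^{-\beta\ell(x,a)}.$$
Its parameters are bounded uniformly in $g$. Since $\ell(x,\cdot)\ge1/4$ on $\mathcal V_y$ for $y\ne x$,
$$Z\le|w'|\,(1+e^{-\beta/4}/\sigma).$$
Pinsker's inequality, applied to $Q$ and $(g+\sigma)/(1+4\sigma)$, gives
$$\sum_xw'_x\log\frac1{g_x+\sigma}\ge(1+\xi)\rho+2\,\mathrm{TV}(g,Q)^2-O(\sigma).$$
We use this test function for unlinked origins.

For linked origins, use $(w'_x/P_x)e^{-4\ell(x,a)}$ instead. At every site some letter has $\ell\ge1/4$. Since $W_p\ge p/3$ and $w'_x\ge P_x$, (H1) gives
$$Z_a\le|w'|-\tfrac p3(1-e^{-1})+o(1).$$

Given $\varepsilon'>0$, choose $\sigma$ small, then $\beta$ large, then $\delta$ and the tolerance small. Lemma 2 yields
$$\Pr\big(\delta\text{-close to }w',\ c(v)\le\delta L\big)\le e^{-LE(w')}\Big[e^{-L((1+\xi)\rho+2\mathrm{TV}(g,Q)^2-\varepsilon')}+\frac Jk\,e^{-pL/5}\Big]. \tag{5}$$
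Taking $\xi=0$ and $\varepsilon'=\varepsilon^2$ proves (i).

For (ii), take $\xi>0$ and $\varepsilon'=\xi\rho/2$. Summed over $k$ candidates, (5) is at most $e^{-L(E(w')+\gamma)}$. But a read is $\delta$-close to $w'$ with probability at least $e^{-L(E(w')+o(1))}$. With probability of that order, therefore, it has length at most $3|w|L$ and costs more than $\delta L$ against every candidate. Let $\xi\to0$. ∎

**Lemma 6.** *For $\delta,\eta\in(0,1)$, there is a set $\mathcal C$ of $\lceil\eta k\rceil$ candidates with the following property. Outside an event of probability $e^{-(E_*+\gamma)L}$, a read either has cost zero against $\mathcal C$, or is $\delta$-close to $w$ and has cost at most $(D_*+\delta)L$ against $\mathcal C$.*

*Proof.* In Case 1, take $d'\in(d,p)$ close to $d$. Let $y$ have law $(P-d'/3)/\theta_{d'}$, and take $Y=\mu_{d'}(y)$ and $X\sim W_{d'}(\cdot|y)$. This shows $\mathsf R(D(d'))\le H(P)-H_4(d')<\rho$. Apply Lemmas 1 and 3.

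In Case 2, consider each count vector $N$ with $1\le|N|\le L^2$. Draw $\lfloor\eta k/(L^2+1)^4\rfloor$ candidates with independent letters of law $N/|N|$, and pad the collection arbitrarily. Each of these matches a given read with counts $N$ exactly with probability $e^{-L\mathcal H(N/L)}$. For fixed $\kappa>0$, a read with $|N|\le L^2$ and $\mathcal H(N/L)\le\rho-\kappa$ is thus matched except with probability $\exp(-e^{\kappa L/2})$.

Next put $\xi=\delta/(4|w|)$. If a read is $\delta'$-close to $w$, keep $\lfloor(1-\xi)N_x\rfloor$ occurrences of each letter $x$. For small $\delta'\le\delta$ and small $\kappa$, this subread has $\mathcal H\le\rho-\kappa$, so it is matched with the same probability. The discarded sites cost at most $\delta L$.

Reads with $|N|>L^2$ have probability $e^{-\omega(L)}$. All other remaining reads have $\mathcal H(N/L)\ge\rho-\kappa$ and $\|N/L-w\|_\infty\ge\delta'$. Since $w$ uniquely minimizes $E-s\mathcal H$, the infimum of $E$ on this set exceeds $E_*$ once $\kappa$ is small. Apply the large deviation upper bound and average over $\mathcal C$. ∎

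**Reduction to expected cost.** Let $\mathcal F(\mathbf V)=\mathbb E\min_bc(v_b)$ and $\chi=k^{-s-1}$. The $k$-tuples of candidates have a $\chi/L$-net of size $e^{O(mk\log k)}$. The cost of a read is at most $2|S|$, so its subexponential norm is $O(L)$.

By Bernstein's inequality [19, Theorem 2.8.1], the average cost at a net point deviates from its mean by more than $\chi$ with probability at most
$$2e^{-\Omega(n\chi^2/L^2)}\le2e^{-\Omega(mk^2/L^3)}.$$
This beats the size of the net. Rounding to the net contributes $O(\chi)$. Since $E_*\le s\rho$, w.h.p. every minimizer of $F$ satisfies
$$\mathcal F(\mathbf V)\le\min\mathcal F+O(\chi)\le\min\mathcal F+e^{-(E_*+\rho/2)L}. \tag{6}$$

**The exchange.** Fix $\varepsilon,\eta\in(0,1)$, and let $r=\lceil\eta k\rceil$. Suppose a minimizer has $2r$ candidates with $\mathrm{TV}(g(v),Q)\ge\varepsilon$. Remove them and insert the set $\mathcal C$ of Lemma 6, using the $\delta$ of Lemma 5(i). This leaves $k-r$ candidates.

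A read's cost can rise only if the read is exceptional in Lemma 6, or lies in the event of Lemma 5(i) for a removed candidate. The rise is at most $2|S|$, and lengths above $L^2$ contribute $e^{-\omega(L)}$ in expectation. Hence $\mathcal F$ rises by at most $e^{-(E_*+\gamma)L}$.

Now assign each read to its best current candidate. Choose the $r$ candidates that carry the largest parts of the expectation in Lemma 5(ii). Together they carry at least a fraction $\eta$ of it. Add a mutated copy of each: independently at every site, with probability $1/L$, replace the entry by a uniformly random $e_x$.

Consider a read of length at most $3|w|L$ assigned to a copied candidate $v$, and a site $j\in S$. With probability at least $4^{-3|w|}/(4L)$, site $j$ is the only mutated site of $S$ and receives the read's letter. This saves $\ell(x_j,v(j))$. These events are disjoint for different $j$, so the expected saving is at least $4^{-3|w|}c(v)/(4L)$.

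By Lemma 5(ii), some choice of mutations lowers $\mathcal F$ by at least $e^{-(E_*+o(1))L}$. This exceeds the earlier rise plus the slack in (6), a contradiction. As $\varepsilon$ and $\eta$ are arbitrary, all but $o(k)$ candidates have composition $Q+o(1)$.

The distance between two sequences is at least the total variation distance between their compositions. With (H1), this gives the bound on CPR. Finally, let $f\ne u$. In Case 1, $Q-u=(\theta/\theta_d)(f-u)$ with $\theta<\theta_d$. In Case 2, $\max_xQ_x\le\max_xP_x<\max_xf_x$. In both cases $Q\ne f$. ∎

## Abbreviations

CPR: Correct phasing rate; MEC: Minimum error correction; SNP: Single nucleotide polymorphism; TV: Total variation
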